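\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{times,amsthm,amssymb,amsmath,array}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\M}{\mathbb{M}}
\newcommand{\RtoL}{\underline{\bf Right-to-left implication.} }
\newcommand{\LtoR}{\medskip\noindent\underline{\bf Left-to-right implication.} }
\newenvironment{rules}
{\begin{center}\renewcommand{\arraystretch}{1.4}\begin{tabular}{l p{12cm}}}
{\end{tabular}\end{center}}

\title{Selective Belief Update without Weak Maximality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
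In selective credibility-limited belief update, each initially possible world weakens the epistemic input to a proxy, and then moves to the most plausible credible worlds of that proxy. The representation theorem of Aravanis and Koutras assumes weak maximality: an input that has a credible world is never weakened. Working, as they do, with finite propositional signatures and partial preorders, we remove this assumption. Five postulates and one postulate scheme characterize the resulting operators, which settles a problem they left open. Nine postulates, with no scheme, suffice when weak maximality is required only for disjunctions of credible proxies. We then prove that a scheme is unavoidable in general. No finite set of first-order postulates characterizes the full class over all finite signatures, even if the postulates may use arbitrary operator-independent relations between sets of worlds. Finally, operators over $n$ worlds can be tested for membership in the class in time $2^{O(n^2)}$ and, under the Exponential Time Hypothesis, not in time $2^{o(n^2)}$.
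\end{abstract}

\noindent\textbf{\textit{Keywords:}} Belief Update, Non-Prioritized Belief Change, Selective Acceptance, Representation Theorems, Finite Axiomatizability

\section{Introduction}

Belief update describes how an agent's beliefs follow a change in the world. In the account of Katsuno and Mendelzon (KM)~\cite{km}, every initially possible world $w$ carries a preorder $\preceq_w$, and is replaced by the $\preceq_w$-minimal worlds of the epistemic input. Ferm\'e \emph{et al.}~\cite{fkps} confine the successors of $w$ to a credible set $C_w$. Aravanis and Koutras~\cite{ak} add a transformation $f_w$, which may weaken the input before successors are chosen. Their main theorem characterizes the resulting \emph{selective credibility-limited} (SCL) operators by nine postulates.

That theorem places four conditions on $f_w$. Conditions (F1)--(F3) say that $f_w$ weakens its argument, respects logical equivalence, and is idempotent. Condition (F4), a form of \emph{weak maximality}, forbids any weakening of an input that has a credible world. This last condition is a severe restriction. If every world is credible, it rules out the selective acceptance of consistent inputs. If at least two worlds are credible, it rules out every monotone transformation other than the identity. Aravanis and Koutras accordingly define a variant without (F4) \cite[Section~6.3]{ak}. They leave its study open, along with intermediate conditions and properties such as monotonicity and disjunctive distribution.

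This article extends their theorem to all operators satisfying (F1)--(F3), which we call \emph{generalized SCL} (GSCL) operators. The setting is unchanged: signatures are finite and preorders are partial. The difficulty is that the preorder is no longer observable. Under (F4), two credible worlds can be compared by updating with their disjunction. Without (F4), that input may itself be weakened.

We obtain four results. First, five postulates and one scheme characterize the GSCL operators (Theorem~\ref{thm_main}). Adding the KM consistency postulate characterizes the variant of \cite[Section~6.3]{ak}, and adding the postulate (LC) of \cite{ak} instead gives back the SCL operators (Corollary~\ref{cor_special}). Second, nine postulates suffice if (F4) is imposed only on disjunctions of credible proxies (Theorem~\ref{thm_disj}). This class strictly contains the SCL operators. We also characterize the monotone and the disjunctively distributive cases (Theorem~\ref{thm_mono}). Third, no finite set of first-order postulates characterizes the GSCL operators over all finite signatures, even with arbitrary operator-independent relations between sets of worlds (Theorem~\ref{thm_nofinite}). For postulates without such auxiliary relations, the same holds in the monotone case (Theorem~\ref{thm_nomono}). Finally, under the Exponential Time Hypothesis, the time $2^{O(n^2)}$ taken by trying all preorders over $n$ worlds is optimal for recognizing GSCL operators, up to the constant in the exponent (Theorem~\ref{thm_eth}).

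\paragraph{Roadmap.}
Section~\ref{sec_related} discusses earlier work, Section~\ref{sec_prelude} fixes notation, and Section~\ref{sec_scl} recalls SCL update. Section~\ref{sec_gscl} proves the general representation theorem. Section~\ref{sec_classes} treats three sub-classes, and Section~\ref{sec_limits} proves the lower bounds. The last section lists some remaining questions.

\section{Related Work}
\label{sec_related}

Transformation functions come from the selective revision of Ferm\'e and Hansson~\cite{fh}. The closest work to ours is~\cite{ak}, from which we take the semantics, the proxy postulate $(K\diamond2)^S$, and the method of reading a transformation off that postulate. In belief revision, Schwind~\cite{schwind} has relaxed a related requirement, namely that consequences of credible sentences be credible.

Without (F4), an operator reveals minimal worlds only on a restricted family of sets. Rationalization by maximal elements on arbitrary domains was studied by Bossert, Sprumont, and Suzumura~\cite{bss}, whose conditions involve existential clauses. Our scheme plays a similar role, but is stated in terms of sentences and update results. The importance of closure under unions is known in nonmonotonic logic, where Gabbay and Schlechta~\cite{gs} show that cumulativity splits into infinitely many conditions in its absence. The order built in Theorem~\ref{thm_disj} adapts the canonical constructions of Kraus, Lehmann, and Magidor~\cite{klm} and of Freund~\cite{freund}. The additional task here is that the union-closed family is hidden, and has to be recovered from the operator.

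Impossibility results in belief change include that of Ben-Naim~\cite{bn} for distance-based revision, and that of Tur\'an and Yaggie~\cite{ty} for revision over certain specially constructed classes of partial orders. The latter authors translate universally quantified postulates into monadic second-order logic, an idea that we reuse in Theorem~\ref{thm_nomono}. Postulates such as $(K\diamond2)^S$ are not universal, so we allow arbitrary alternation of quantifiers. Theorem~\ref{thm_nofinite} also allows arbitrary auxiliary relations, and rests on a different tool, Rossman's circuit lower bound for cliques~\cite{rossman}.

\section{Formal Prelude}
\label{sec_prelude}

We use the notation of~\cite{ak}. The classical propositional language $\mathcal L$ is built over a non-empty finite signature, $\M$ is its set of worlds, and $n=|\M|$. The worlds of a sentence $\varphi$ and of a theory $K=Cn(K)$ are denoted by $[\varphi]$ and $[K]$. Every subset of $\M$ is the set of worlds of some sentence and of exactly one theory. A theory is \emph{complete} if it has exactly one world $w$, and it is then written $Cn(w)$. We put $K+\varphi=Cn(K\cup\{\varphi\})$.

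A \emph{preorder} $\preceq$ is a reflexive and transitive relation, and $\prec$ is its strict part. When $x\prec y$, we say that $x$ is \emph{below} $y$ and that $y$ is \emph{above} $x$. The set $\min(A,\preceq)$ consists of the members of $A$ that are above no member of $A$. A strict partial order is the strict part of its reflexive closure, so we often specify only $\prec$. The following elementary fact is used repeatedly.

\begin{lemma}\label{lem_min}
Let $\preceq$ be a preorder over $C\subseteq\M$, and let $A\subseteq C$. Every non-minimal member of $A$ is above a member of $\min(A,\preceq)$. Moreover, if $\min(A,\preceq)\subseteq B\subseteq A$, then $\min(B,\preceq)=\min(A,\preceq)$.
\end{lemma}

\begin{proof}
The first claim holds because $\prec$ is irreflexive and transitive and $A$ is finite. For the second, members of $\min(A,\preceq)$ remain minimal in $B$, and every other member of $B$ is above one of them.
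\end{proof}

\section{Selective Credibility-Limited Belief Update}
\label{sec_scl}

\subsection{Pointwise Operators}

An \emph{update operator} $\diamond$ sends a theory $K$ and a sentence $\varphi$ to a theory $K\diamond\varphi$. We need the following KM postulates, numbered as in~\cite{ak}.
\begin{rules}
$\mathbf{(K\diamond1)}$ & $K\diamond\varphi=Cn(K\diamond\varphi)$.\\
$\mathbf{(K\diamond3)}$ & $K\diamond\varphi=K$ whenever $\varphi\in K$.\\
$\mathbf{(K\diamond4)}$ & $K\diamond\varphi$ is consistent whenever $K$ and $\varphi$ are each consistent.\\
$\mathbf{(K\diamond5)}$ & $K\diamond\varphi=K\diamond\psi$ whenever $\varphi\equiv\psi$.\\
$\mathbf{(K\diamond7)}$ & $K\diamond\varphi=K\diamond\psi$ whenever $\psi\in K\diamond\varphi$ and $\varphi\in K\diamond\psi$.\\
$\mathbf{(K\diamond9)}$ & $K\diamond\varphi=\bigcap_{w\in[K]}\bigl(Cn(w)\diamond\varphi\bigr)$ whenever $K$ is consistent.
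\end{rules}

Call $\diamond$ \emph{pointwise} if it satisfies $(K\diamond1)$, $(K\diamond3)$, $(K\diamond5)$, and $(K\diamond9)$. Such an operator has \emph{local functions} $c_w:2^{\M}\to2^{\M}$, given by $c_w([\varphi])=[Cn(w)\diamond\varphi]$. They satisfy
\begin{equation}\label{eq_point}
[K\diamond\varphi]=\bigcup_{w\in[K]}c_w([\varphi]),
\qquad\text{and}\qquad
c_w(A)=\{w\}\ \text{ whenever } w\in A.
\end{equation}
Conversely, any family of functions with the second property defines a pointwise operator through the first.

\subsection{The SCL Approach}

A \emph{credible faithful assignment}~\cite{fkps} gives each world $w$ a set $C_w\subseteq\M$ containing $w$, and a preorder $\preceq_w$ over $C_w$ in which $w$ is below every other world. Such an assignment and a family of transformations $f_w:\mathcal L\to\mathcal L$ \emph{represent} $\diamond$ if, for all $K$ and $\varphi$,
\[
[K\diamond\varphi]=\bigcup_{w\in[K]}\min\bigl([f_w(\varphi)]\cap C_w,\preceq_w\bigr). \tag{SCL}
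\]
An \emph{SCL update operator} is one that has a representation with the following properties.
\begin{rules}
{\bf (F1)} & $\varphi\models f_w(\varphi)$.\\
{\bf (F2)} & $f_w(\varphi)\equiv f_w(\psi)$ whenever $\varphi\equiv\psi$.\\
{\bf (F3)} & $f_w(f_w(\varphi))\equiv f_w(\varphi)$.\\
{\bf (F4)} & $f_w(\varphi)\equiv\varphi$ whenever $[\varphi]\cap C_w\neq\varnothing$.
\end{rules}
The sentence $f_w(\varphi)$ is the \emph{proxy} of $\varphi$ at $w$. We always assume (F2), and therefore treat $f_w$ also as a map on subsets of $\M$. The axiomatization in~\cite{ak} uses four further postulates.
\begin{rules}
$\mathbf{(K\diamond2)^S}$ & For complete $K$, some $\psi$ satisfies $\varphi\models\psi$ and $\psi\in K\diamond\varphi=K\diamond\psi$.\\
$\mathbf{(K\diamond6)^S}$ & $K\diamond(\varphi\wedge\psi)\subseteq(K\diamond\varphi)+\psi$ whenever $\varphi\in K\diamond\varphi$.\\
$\mathbf{(K\diamond8)^S}$ & For complete $K$, if $\varphi\in K\diamond\varphi$ and $\psi\in K\diamond\psi$, then\newline $K\diamond(\varphi\vee\psi)\subseteq Cn\bigl((K\diamond\varphi)\cup(K\diamond\psi)\bigr)$.\\
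{\bf (LC)} & For complete $K$, if $\varphi\in K\diamond\varphi$ and $\neg\psi\notin K\diamond\varphi$, then $\psi\in K\diamond\psi$.
\end{rules}

\begin{theorem}[{\cite[Theorem~16]{ak}}]\label{thm_ak}
The SCL update operators are exactly the pointwise operators that satisfy $(K\diamond2)^S$, $(K\diamond6)^S$, $(K\diamond7)$, $(K\diamond8)^S$, and (LC).
\end{theorem}

To see the cost of (F4), suppose that $f_w$ satisfies (F1) and (F4), preserves inclusion, and that $C_w$ contains distinct worlds $x,y$. If $A$ meets $C_w$, then $f_w(A)=A$. If not, then $A\subseteq f_w(A)\subseteq(A\cup\{x\})\cap(A\cup\{y\})=A$. Hence $f_w$ is the identity. The next example, a variation on the cup scenario of~\cite{fkps,ak}, shows that natural operators are lost in this way.

\begin{example}[A Robot That Only Carries]\label{ex_cup}
Let the atoms $t$ and $e$ say that a cup is on the table and that it is empty. A robot disregards whatever an instruction says about the contents of the cup, so that $f_w(\varphi)=\varphi[e/\top]\vee\varphi[e/\bot]$. Let $C_w=\M$, and let $\preceq_w$ compare worlds by their Hamming distance from $w$. Properties (F1)--(F3) hold.

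Take $K=Cn(\neg t\wedge e)$. Then $K\diamond t=Cn(t\wedge e)$, which contains $t$ and is consistent with $t\leftrightarrow e$. However, the proxy of $t\leftrightarrow e$ is a tautology, so $K\diamond(t\leftrightarrow e)=K$, which does not contain $t\leftrightarrow e$. Thus (LC) fails, and $\diamond$ has no SCL representation at all.
\end{example}

\section{Selective Acceptance without Weak Maximality}
\label{sec_gscl}

\subsection{Semantic Characterization}

\begin{definition}[GSCL Update Operator]
A GSCL representation is a representation that satisfies (F1)--(F3). An update operator is a GSCL update operator iff it has such a representation. It is unrestricted iff it has one with $C_w=\M$ for every $w$.
\end{definition}

The unrestricted GSCL operators are the selective update operators of \cite[Section~6.3]{ak}. Our first step separates the choice of the preorders from the choice of the transformations.

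\begin{definition}[Fit]
Let $\diamond$ be pointwise, and let $\preceq$ be a preorder over $C\subseteq\M$. The pair $(C,\preceq)$ fits $c_w$ iff, for every $A\subseteq\M$,
\[
c_w(A)=\min\bigl((A\cup c_w(A))\cap C,\preceq\bigr).
\]
An assignment fits $\diamond$ iff $(C_w,\preceq_w)$ fits $c_w$ for every $w$.
\end{definition}

By Lemma~\ref{lem_min} and transitivity, the displayed equation holds iff the following two conditions do.
\begin{rules}
{\bf (A1)} & $c_w(A)\subseteq C$, and no member of $c_w(A)$ is below another.\\
{\bf (A2)} & Every world of $(A\cap C)\setminus c_w(A)$ is above a member of $c_w(A)$.
\end{rules}

\begin{lemma}\label{lem_transfer}
Let a credible faithful assignment fit a pointwise operator $\diamond$. Suppose that maps $f_w$ satisfy, for all $A\subseteq\M$,
\begin{equation}\label{eq_proxy}
A\cup c_w(A)\subseteq f_w(A)\qquad\text{and}\qquad c_w(f_w(A))=c_w(A).
\end{equation}
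Then the assignment and the maps $f_w$ represent $\diamond$.
\end{lemma}

\begin{proof}
The set $B=f_w(A)$ contains $c_w(B)$. Fit therefore gives $c_w(A)=c_w(B)=\min(B\cap C_w,\preceq_w)$, and (SCL) follows from~\eqref{eq_point}.
\end{proof}

\begin{proposition}\label{prop_fit}
A credible faithful assignment is part of a GSCL representation of $\diamond$ iff $\diamond$ is pointwise, $\diamond$ satisfies $(K\diamond2)^S$, and the assignment fits $\diamond$.
\end{proposition}

\begin{proof}
\RtoL If $c_w(A)\subseteq A$, put $f_w(A)=A$. Otherwise, let $f_w(A)$ be a set $B\supseteq A\cup c_w(A)$ with $c_w(B)=c_w(A)$, as provided by $(K\diamond2)^S$. Then \eqref{eq_proxy} holds, and so does (F1). Every value $B$ of $f_w$ contains $c_w(B)$, which gives (F3). Now apply Lemma~\ref{lem_transfer}. We call these transformations \emph{canonical}.

\LtoR Postulates $(K\diamond1)$, $(K\diamond5)$, and $(K\diamond9)$ are immediate from (SCL) and (F2), and $c_w(A)=\min(f_w(A)\cap C_w,\preceq_w)$. If $w\in A$, then $w\in f_w(A)$ by (F1), so $c_w(A)=\{w\}$ by faithfulness. This gives $(K\diamond3)$. By (F1) and (F3), the sentence $f_w(\varphi)$ witnesses $(K\diamond2)^S$ for $K=Cn(w)$. Finally,
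\[
c_w(A)\subseteq(A\cup c_w(A))\cap C_w\subseteq f_w(A)\cap C_w,
\]
so fit follows from Lemma~\ref{lem_min}.
\end{proof}

Write $O_w=\bigcup_{A\subseteq\M}c_w(A)$ for the set of worlds that occur as successors of $w$. It contains $w$. The next lemma lets us ignore faithfulness when constructing an order.

\begin{lemma}\label{lem_faith}
Let $\diamond$ be pointwise and satisfy $(K\diamond2)^S$. Suppose that, for each $w$, some strict partial order over $O_w$ fits $c_w$. Then a credible faithful assignment with $C_w=O_w$ fits $\diamond$.
\end{lemma}

\begin{proof}
If $w\in A\cup c_w(A)$, then $(K\diamond2)^S$ gives a set $B\ni w$ with $c_w(A)=c_w(B)=\{w\}$. Keep the given order on $O_w\setminus\{w\}$, and place $w$ below all these worlds and above none. The result is a strict partial order. Conditions (A1) and (A2) clearly hold when $c_w(A)=\{w\}$. For every other $A$ we have $w\notin A\cup c_w(A)$, so they are unaffected.
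\end{proof}

\subsection{Axiomatic Characterization}

Postulates $(K\diamond6)^S$, $(K\diamond7)$, $(K\diamond8)^S$, and (LC) are replaced by a scheme of \emph{joint dominance}, with one instance for each $k\geq1$.
\begin{rules}
{\bf (JD)} & For complete $K$ and any $\varphi_1,\dots,\varphi_k$, there are $\psi_1,\dots,\psi_k$ and $\delta_1,\dots,\delta_k$ such that, for every $i$ and every non-empty $J\subseteq\{1,\dots,k\}$:\\
& (i) $\varphi_i\vee\delta_i\models\psi_i$ and $K\diamond\varphi_i=Cn(\psi_i\wedge\neg\delta_i)$;\\
& (ii) if $\bigvee_{j\in J}\psi_j\in K\diamond\varphi_i$, then $\delta_i\models\bigvee_{j\in J}\delta_j$.
\end{rules}

Clause (i) divides a consequence $\psi_i$ of the input into the worlds that are selected and the worlds of $\delta_i$, which are passed over. Clause (ii) makes these divisions cohere. If each world selected for $\varphi_i$ is selected or passed over for some $\varphi_j$ with $j\in J$, then each world passed over for $\varphi_i$ is passed over for one of these inputs too. The scheme never requires a disjunction of inputs to be accepted.

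\begin{theorem}\label{thm_main}
An update operator satisfies $(K\diamond1)$, $(K\diamond2)^S$, $(K\diamond3)$, $(K\diamond5)$, $(K\diamond9)$, and (JD) iff it is represented, through (SCL), by a credible faithful assignment and transformations satisfying (F1)--(F3).
\end{theorem}

\begin{proof}
\RtoL By Proposition~\ref{prop_fit}, the assignment fits $\diamond$, and only (JD) remains to be shown. Let $K=Cn(w)$ and $A_i=[\varphi_i]$. Choose $\delta_i$ and $\psi_i$ with sets of worlds
\[
\Delta_i=(\M\setminus C_w)\cup\bigl\{y\in C_w: x\prec_w y\text{ for some }x\in c_w(A_i)\bigr\},
\qquad
\Psi_i=c_w(A_i)\cup\Delta_i.
\]
By (A1), $c_w(A_i)$ is disjoint from $\Delta_i$. By (A2), $A_i\subseteq\Psi_i$. This proves (i).

For (ii), suppose that $c_w(A_i)\subseteq\bigcup_{j\in J}\Psi_j$, and let $y\in\Delta_i$. If $y\notin C_w$, then $y$ belongs to every $\Delta_j$, and $J$ is non-empty. Otherwise $x\prec_w y$ for some $x\in c_w(A_i)$, and $x\in\Psi_j\cap C_w$ for some $j\in J$. Then $x$ is equal to or above a member of $c_w(A_j)$. Hence $y\in\Delta_j$, by transitivity.

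\LtoR Fix $w$, and write $c=c_w$ and $O=O_w$.

\paragraph{Construct the Order.}
Apply (JD) to $K=Cn(w)$ and to a list containing one sentence for each subset of $\M$. For every $A\subseteq\M$, we obtain sets $\Psi_A$ and $\Delta_A$ with $A\cup\Delta_A\subseteq\Psi_A$ and $c(A)=\Psi_A\setminus\Delta_A$. For $x,y\in O$, define
\[
x<y\quad\text{iff}\quad\text{for every }B\subseteq\M,\ \ x\in\Psi_B\text{ implies }y\in\Delta_B.
\]
This relation is transitive, because $\Delta_B\subseteq\Psi_B$.

\paragraph{Verify (A1) and (A2).}
If $x,y\in c(A)$, then $x\in\Psi_A$ and $y\notin\Delta_A$, so $x<y$ fails. This proves (A1). Taking $x=y$ also proves irreflexivity, since every world of $O$ lies in some $c(A)$.

For (A2), let $y\in(A\cap O)\setminus c(A)$. Then $y\in\Delta_A$. Put $J=\{B:y\notin\Delta_B\}$, which is non-empty because $y\in c(B)$ for some $B$. The world $y$ shows that $\Delta_A\not\subseteq\bigcup_{B\in J}\Delta_B$. By (ii), some $x\in c(A)$ lies in no $\Psi_B$ with $B\in J$. This says precisely that $x<y$.

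Thus $(O,<)$ fits $c$. Lemma~\ref{lem_faith} and Proposition~\ref{prop_fit} now yield a GSCL representation with $C_w=O_w$ and canonical transformations.
\end{proof}

\subsection{Selective and SCL Belief Update as Special Cases}

Each of the two frameworks of~\cite{ak} is obtained by adding a single postulate.

\begin{corollary}\label{cor_special}
A GSCL update operator is unrestricted iff it satisfies $(K\diamond4)$. It is an SCL update operator iff it satisfies (LC).
\end{corollary}

\begin{proof}
\RtoL Start from the representation constructed in Theorem~\ref{thm_main}.

Assume $(K\diamond4)$. Extend $\prec_w$ to $\M$ by placing each world outside $O_w$ above all worlds of $O_w$. Faithfulness and (A1) are preserved. So is (A2), since $c_w(A)\neq\varnothing$ for non-empty $A$. Proposition~\ref{prop_fit} gives a representation with $C_w=\M$.

Assume instead (LC), and let $A$ meet $O_w$. Then $A$ meets some $c_w(B)$. Replacing $B$ by $f_w(B)$, we may suppose that $c_w(B)\subseteq B$. Now (LC) gives $c_w(A)\subseteq A$, so the canonical transformation fixes $A$. This is (F4).

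\LtoR If $C_w=\M$ for all $w$, then (F1) gives $(K\diamond4)$. If (F4) holds and $A$ meets some $c_w(B)$, then $A$ meets $C_w$, so $c_w(A)\subseteq f_w(A)=A$. This gives (LC).
\end{proof}

In particular, once (F4) is dropped, credibility limits add no expressive power to operators that preserve consistency.

\section{Well-Behaved Classes of GSCL Update Operators}
\label{sec_classes}

We now show that a small part of (F4) is enough for a finite axiomatization. We then turn to monotonicity and distribution over disjunction.

\subsection{Disjunctive GSCL Update Operators}

The following property is (F4) restricted to disjunctions of two credible proxies.
\begin{rules}
$\mathbf{(F4)^\vee}$ & If $[f_w(\varphi)]$ and $[f_w(\psi)]$ both meet $C_w$, then\newline $f_w\bigl(f_w(\varphi)\vee f_w(\psi)\bigr)\equiv f_w(\varphi)\vee f_w(\psi)$.
\end{rules}
A GSCL operator is \emph{disjunctive} if it has a GSCL representation satisfying (F4)$^\vee$. An operator does not determine its proxies, so this property cannot be transcribed directly. Instead, we identify sentences that must be proxies in every such representation.

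\begin{definition}[Saturated and Regular Sentences]
Let $K$ be complete. A sentence $\varphi$ is saturated for $K$ iff $K\diamond\varphi$ is consistent and every $\psi$ with $\varphi\models\psi$ and $K\diamond\psi=K\diamond\varphi$ is equivalent to $\varphi$. A sentence is regular for $K$ iff it is equivalent to a disjunction of one or more sentences saturated for $K$.
\end{definition}

We use the same terms for the corresponding sets of worlds. In the following postulates, $K$ is complete and regularity is relative to $K$.
\begin{rules}
$\mathbf{(K\diamond2)^R}$ & For regular $\varphi$, $\varphi\in K\diamond\varphi$.\\
$\mathbf{(K\diamond6)^R}$ & For regular $\varphi,\psi$, $K\diamond\varphi\subseteq\bigl(K\diamond(\varphi\vee\psi)\bigr)+\varphi$.\\
$\mathbf{(K\diamond7)^R}$ & For regular $\varphi,\psi$, if $\psi\in K\diamond\varphi$ and $\varphi\in K\diamond\psi$, then $K\diamond\varphi=K\diamond\psi$.\\
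$\mathbf{(K\diamond8)^R}$ & For regular $\varphi,\psi$, $K\diamond(\varphi\vee\psi)\subseteq Cn\bigl((K\diamond\varphi)\cup(K\diamond\psi)\bigr)$.\\
{\bf (NC)} & For any $\varphi,\psi$, if $K\diamond\varphi$ is inconsistent, then $\neg\varphi\in K\diamond\psi$.
\end{rules}
The first four ask for KM behaviour on regular inputs only. The last says that an input which destroys consistency has no reachable world.

\begin{theorem}\label{thm_disj}
An update operator satisfies $(K\diamond1)$, $(K\diamond2)^R$, $(K\diamond3)$, $(K\diamond5)$, $(K\diamond6)^R$, $(K\diamond7)^R$, $(K\diamond8)^R$, $(K\diamond9)$, and (NC) iff it is represented, through (SCL), by a credible faithful assignment and transformations satisfying (F1)--(F3) and (F4)$^\vee$.
\end{theorem}

\begin{proof}
Fix $w$ and omit it from subscripts. For regular $A$ and $B$, the four postulates marked $R$ say, respectively,
\begin{align}
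&c(A)\subseteq A, \label{r2}\\
&c(A\cup B)\cap A\subseteq c(A), \label{r6}\\
&c(A)\subseteq B\text{ and }c(B)\subseteq A\text{ imply }c(A)=c(B), \label{r7}\\
&c(A)\cap c(B)\subseteq c(A\cup B). \label{r8}
\end{align}

\noindent\RtoL The operator is pointwise by Proposition~\ref{prop_fit}. If $A$ is saturated, then $A\subseteq f(A)$ and $c(f(A))=c(A)$ force $f(A)=A$. Moreover, $A$ meets $C$, since $c(A)\neq\varnothing$. By (F4)$^\vee$ and induction, $f$ fixes every regular set $A$, so $c(A)=\min(A\cap C,\preceq)$ for such sets.

Conditions \eqref{r2}, \eqref{r6}, and \eqref{r8} now follow from the definition of minimality. Under the hypotheses of \eqref{r7}, Lemma~\ref{lem_min} shows that $c(A)$ and $c(B)$ both equal $\min(A\cap B\cap C,\preceq)$. Finally, for any $A$ with $c(A)=\varnothing$, we have $A\cap C\subseteq f(A)\cap C=\varnothing$. This gives (NC).

\LtoR For each $A$ with $c(A)\neq\varnothing$, choose a maximal set $s(A)$ among the sets $B\supseteq A$ with $c(B)=c(A)$. It is saturated, so it contains $c(A)$ by \eqref{r2}. Thus $s(A)$ witnesses $(K\diamond2)^S$ for $A$. When $c(A)=\varnothing$, the set $A$ is its own witness. Hence $(K\diamond2)^S$ holds.

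\paragraph{Construct the Order.}
For $y\in O$, let $U_y$ be the union of all regular $B$ with $y\in c(B)$. There is at least one such set, namely $s(A)$ for any $A$ with $y\in c(A)$. So $U_y$ is regular, and $y\in c(U_y)\subseteq U_y$ by \eqref{r8}, induction, and \eqref{r2}. For $x,y\in O$, define
\[
x<y\quad\text{iff}\quad U_y\subseteq U_x\ \text{ and }\ x\notin U_y.
\]
This relation is irreflexive. If $x<y<z$, then $U_z\subseteq U_y\subseteq U_x$ and $x\notin U_y$, so $x<z$.

\paragraph{Verify Fit.}
First let $A$ be regular. We claim that $c(A)=\min(A\cap O,<)$. If $y\in c(A)$, then $y\in A\cap O$ and $A\subseteq U_y$, so no world of $A$ is below $y$.

Conversely, let $y\in(A\cap O)\setminus c(A)$, and consider the regular set $B=A\cup U_y$. Suppose that $c(B)\subseteq U_y$. As $c(U_y)\subseteq B$, condition \eqref{r7} gives $y\in c(U_y)=c(B)$. Then \eqref{r6} gives $y\in c(A)$, a contradiction. So there is $x\in c(B)\setminus U_y$. By \eqref{r2}, $x\in A$, and by \eqref{r6}, $x\in c(A)$. Also $U_y\subseteq B\subseteq U_x$. Hence $x<y$, which proves the claim.

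Now let $A$ be arbitrary. If $c(A)\neq\varnothing$, then
\[
c(A)=\min(s(A)\cap O,<)\subseteq(A\cup c(A))\cap O\subseteq s(A)\cap O,
\]
and Lemma~\ref{lem_min} gives the equation required for fit. If $c(A)=\varnothing$, then $A\cap O=\varnothing$ by (NC), and the equation holds again. By Lemma~\ref{lem_faith}, a credible faithful assignment with $C_w=O_w$ fits $\diamond$.

\paragraph{Construct the Transformation.}
Put $f(A)=A$ if $A$ is regular or $c(A)=\varnothing$, and put $f(A)=s(A)$ otherwise. Then \eqref{eq_proxy} and (F1)--(F3) hold, so Lemma~\ref{lem_transfer} gives (SCL). By (NC), every value of $f$ that meets $O$ is regular. A union of two such values is regular, and is therefore fixed by $f$. This is (F4)$^\vee$.
\end{proof}

\subsection{Monotone and Distributive GSCL Update Operators}

A GSCL operator is \emph{monotone}, respectively \emph{distributive}, if it has a GSCL representation with the first, respectively the second, of the following properties.
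\begin{rules}
{\bf (FM)} & If $\varphi\models\psi$, then $f_w(\varphi)\models f_w(\psi)$.\\
{\bf (FD)} & $f_w(\varphi\vee\psi)\equiv f_w(\varphi)\vee f_w(\psi)$.
\end{rules}
Given (F2) and (F3), property (FD) implies both (FM) and (F4)$^\vee$. The operator of Example~\ref{ex_cup} is distributive. The matching postulates are an absorption law and the rule Or of~\cite{klm}, both for complete $K$.
\begin{rules}
{\bf (AB)} & If $\psi\models\varphi$ and $K\diamond\psi=Cn(\chi)$, then $K\diamond(\varphi\vee\chi)=K\diamond\varphi$.\\
{\bf (OR)} & $(K\diamond\varphi)\cap(K\diamond\psi)\subseteq K\diamond(\varphi\vee\psi)$.
\end{rules}

\begin{theorem}\label{thm_mono}
A GSCL update operator satisfies (AB) iff it is monotone, and it satisfies (AB) and (OR) iff it is distributive. Consequently, the distributive operators are characterized by the nine postulates of Theorem~\ref{thm_disj} together with (AB) and (OR).
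\end{theorem}

\begin{proof}
Fix $w$ and omit it from subscripts.

\noindent\RtoL Assume (FM), and let $B\subseteq A$. Then $c(B)\subseteq f(B)\subseteq f(A)$, so $A\subseteq A\cup c(B)\subseteq f(A)$. By (FM) and (F3), $f(A\cup c(B))=f(A)$, which gives (AB). Under (FD), a minimal world of $(f(A)\cup f(B))\cap C$ is minimal in $f(A)\cap C$ or in $f(B)\cap C$. This gives (OR).

\LtoR Call $Z\subseteq\M$ \emph{closed} if $c(B)\subseteq Z$ for all $B\subseteq Z$. The set $\M$ is closed, and so is every intersection of closed sets. Let $g(A)$ be the least closed superset of $A$. Then $g$ satisfies (F1)--(F3) and (FM), and $A\cup c(A)\subseteq g(A)$.

Start from $Z=A$. While $Z$ is not closed, replace it by a strictly larger set $Z\cup c(B)$ with $B\subseteq Z$. This process stays inside $g(A)$ and stops at a closed set, so it stops at $g(A)$. By (AB), no step changes $c(Z)$. Hence $c(g(A))=c(A)$. By Proposition~\ref{prop_fit} and Lemma~\ref{lem_transfer}, $g$ can replace $f$ in any GSCL representation.

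Assume also (OR). If $Z$ and $Z'$ are closed and $B\subseteq Z\cup Z'$, then $c(B)\subseteq c(B\cap Z)\cup c(B\cap Z')\subseteq Z\cup Z'$. So $Z\cup Z'$ is closed, and $g$ satisfies (FD).

The last assertion follows because distributive operators are disjunctive.
\end{proof}

\section{Limits of Finite Axiomatization}
\label{sec_limits}

Theorems~\ref{thm_ak} and~\ref{thm_disj} each give one finite list of postulates that works for every finite signature. We show that Theorem~\ref{thm_main} cannot be put in this form.

\subsection{First-Order Postulates}

To a pointwise operator $\diamond$ we attach a structure $\mathfrak A(\diamond)$. Its universe is $2^{\M}$, and its relations are inclusion and
\[
\mathrm{Upd}(B,A,Z)\quad\text{iff}\quad Z=\textstyle\bigcup_{w\in B}c_w(A).
\]

\begin{definition}[Plain and Extended Postulates]
A plain postulate is a first-order sentence about $\mathfrak A(\diamond)$. An extended postulate may also use finitely many auxiliary relation symbols. Their interpretations over $2^{\M}$ are fixed arbitrarily for each signature, but do not depend on $\diamond$. A set of postulates characterizes a class of pointwise operators iff, over every finite signature, the pointwise operators satisfying it are exactly the members of the class.
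\end{definition}

Plain postulates may quantify freely over sentences, theories, and worlds (as singletons), and may nest updates. For pointwise operators, all the postulates displayed above are plain, including each instance of (JD). In particular, regularity is expressible: $A$ is regular iff it has a saturated subset and is the least set containing all its saturated subsets. Extended postulates may in addition refer to numbers of worlds, Hamming distances, or even non-computable relations.

\subsection{The General Class}

An \emph{incidence problem} $I$ consists of non-empty finite sets $X$ and $Y$, a family $\mathcal R_x$ of non-empty subsets of $Y$ for each $x\in X$, and a family $\mathcal S_y$ of non-empty subsets of $X$ for each $y\in Y$. A \emph{solution} is a relation $E\subseteq X\times Y$ with the following properties.
\begin{rules}
{\bf (I1)} & For all $x\in X$ and $R\in\mathcal R_x$, some $y\in R$ has $(x,y)\in E$.\\
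{\bf (I2)} & For all $y\in Y$ and $S\in\mathcal S_y$, some $x\in S$ has $(x,y)\notin E$.
\end{rules}

We encode $I$ by a pointwise operator $\diamond_I$. Take the smallest signature with at least $1+|X|+2|Y|$ worlds, so that
\begin{equation}\label{eq_size}
n\leq 2+2|X|+4|Y|.
\end{equation}
Regard $X$, $Y$, and a copy $Y'=\{y':y\in Y\}$ as disjoint sets of worlds, and fix a further world $w_0$. For $w\neq w_0$, put $c_w(A)=\{w\}$ for all $A$. At $w_0$, put
\[
c_{w_0}(A)=
\begin{cases}
A, & \text{if $|A|=1$, or $A=\{y,y'\}$ with $y\in Y$},\\
R, & \text{if $A=\{x\}\cup R$ with $x\in X$ and $R\in\mathcal R_x$},\\
S, & \text{if $A=\{y'\}\cup S$ with $y\in Y$ and $S\in\mathcal S_y$},\\
\{w_0\}, & \text{otherwise}.
\end{cases}
\]
The cases are mutually exclusive, and $c_{w_0}(A)=\{w_0\}$ whenever $w_0\in A$.

\begin{lemma}\label{lem_inc}
If $I$ has a solution, then $\diamond_I$ is an unrestricted GSCL operator. If $\diamond_I$ is a GSCL operator, then $I$ has a solution.
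\end{lemma}

\begin{proof}
Let $E$ be a solution. Place $w_0$ below all other worlds and, for $x\in X$ and $y,z\in Y$, put
\[
y\prec x\ \text{ iff }(x,y)\in E,\qquad
x\prec z'\ \text{ iff }(x,z)\notin E,\qquad
y\prec z'\ \text{ iff }y\neq z,
\]
with no other comparisons. The relation is irreflexive. It is transitive, since $y\prec x\prec z'$ implies $y\neq z$. Let $f_{w_0}(A)=A$ in the first three cases above, and $f_{w_0}(A)=\M$ in the last. The set $\M$ falls under the last case, so (F1)--(F3) hold. The worlds $y$ and $y'$ are incomparable. By (I1), the minimal worlds of $\{x\}\cup R$ are those of $R$, and by (I2), the minimal worlds of $\{y'\}\cup S$ are those of $S$. Hence $c_{w_0}(A)=\min(f_{w_0}(A),\preceq)$ for all $A$. For $w\neq w_0$, use the constant transformation $f_w(A)=\M$ and any faithful preorder over $\M$.

Conversely, let $\diamond_I$ be a GSCL operator. By Proposition~\ref{prop_fit}, some pair $(C,\preceq)$ fits $c_{w_0}$. Condition (A1) for singletons gives $C=\M$. Put $E=\{(x,y)\in X\times Y:y\prec x\}$. Condition (A2) for $\{x\}\cup R$ gives (I1). For $S\in\mathcal S_y$, condition (A2) gives $x\in S$ with $x\prec y'$. If $(x,y)\in E$, then $y\prec y'$, which contradicts (A1) for $\{y,y'\}$. So (I2) holds.
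\end{proof}

We use the following unconditional lower bound, in which circuits have NOT gates and unbounded fan-in AND and OR gates.

\begin{theorem}[\cite{rossman}]\label{thm_rossman}
For every fixed $k\geq3$, no family of circuits of constant depth and size $O(v^{k/4})$ decides whether a graph on $v$ vertices has a clique of $k$ vertices.
\end{theorem}

\begin{theorem}\label{thm_nofinite}
Let $\mathcal K$ be any class of GSCL update operators that contains all the unrestricted ones. No finite set of extended postulates characterizes $\mathcal K$.
\end{theorem}

\begin{proof}
We encode $k$-clique using so few worlds that the size of $\mathfrak A(\diamond)$ is polynomial in $v$, with an exponent independent of $k$. The layout follows the grid tiling technique of Marx~\cite{marx}.

\paragraph{Construct an Incidence Problem.}
Fix $k\geq3$. Let $G$ be a simple graph on $v\geq2$ vertices, and put $m=\lceil\log_2v\rceil$. Name the vertices by fixed distinct strings $a=a(1)\cdots a(m)$ in $\{0,1\}^m$. Put
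\[
X=\{1,\dots,k\}^2,\qquad Y=Y_1\cup Y_2,\qquad Y_t=\{t\}\times\{1,\dots,m\}\times\{0,1\}.
\]
For $x=(i,j)$, let $p$ be the parity of $i+j$. The \emph{code} of a pair of vertices $(a,b)$ at $x$ is
\[
Z_x(a,b)=\bigl\{(1,s,a(s)\oplus p):1\leq s\leq m\bigr\}\cup\bigl\{(2,s,b(s)\oplus p):1\leq s\leq m\bigr\},
\]
where $\oplus$ is addition modulo $2$. The pair is \emph{allowed} at $x$ if either $i=j$ and $a=b$, or $i\neq j$ and $ab$ is an edge.

Let $\mathcal R_x$ consist of the non-empty subsets of $Y$ that meet the code of every pair allowed at $x$. For $y\in Y_1$, let $\mathcal S_y$ consist of all subsets of $X$ of the form $\{(i,j),(i,j+1)\}$. For $y\in Y_2$, let it consist of all those of the form $\{(i,j),(i+1,j)\}$. Call this problem $I(G)$.

\paragraph{Relate Solutions to Cliques.}
Write $E_x=\{y:(x,y)\in E\}$. Condition (I2) says that $E_{(i,j)}$ and $E_{(i,j+1)}$ share no member of $Y_1$, and that $E_{(i,j)}$ and $E_{(i+1,j)}$ share no member of $Y_2$.

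If $a_1,\dots,a_k$ form a clique, put $E_{(i,j)}=Z_{(i,j)}(a_i,a_j)$. Then (I1) holds because these pairs are allowed, and (I2) holds because neighbouring cells have opposite parities.

Conversely, let $E$ be a solution. The set $Y_1$ belongs to every $\mathcal R_x$, so every $E_x$ meets $Y_1$. Each cell $(i,j)$ has a neighbour $(i,j\pm1)$, so (I2) gives $E_x\neq Y$ for all $x$. By (I1), the non-empty set $Y\setminus E_x$ is not in $\mathcal R_x$. Hence $E_x$ contains the code of some allowed pair $(a_x,b_x)$.

Let $x=(i,j)$ have parity $p$, and let $u=(i,j+1)$. By (I2), $a_x(s)\oplus p\neq a_u(s)\oplus p\oplus1$ for every $s$, so $a_x=a_u$. Thus $a_{(i,j)}$ is a vertex $a_i$ depending only on $i$. Likewise, $b_{(i,j)}$ is a vertex $b_j$ depending only on $j$. The diagonal cells give $a_i=b_i$, and the other cells show that $a_ia_j$ is an edge for $i\neq j$. So $G$ has a $k$-clique.

By Lemma~\ref{lem_inc}, therefore, $\diamond_{I(G)}\in\mathcal K$ iff $G$ has a $k$-clique.

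\paragraph{Turn the Postulates into Circuits.}
Suppose that finitely many extended postulates characterize $\mathcal K$. Write their conjunction in prenex form, with $q$ quantifiers, and take $k=64q+12$. The signature and the placement of $X$, $Y$, $Y'$, and $w_0$ can be fixed in terms of $v$ alone. By \eqref{eq_size}, the universe of $\mathfrak A(\diamond_{I(G)})$ has size
\[
2^n\leq2^{2+2k^2+16m}=O(v^{16}).
\]

Atomic statements about equality, inclusion, or auxiliary relations do not depend on the edges of $G$. A statement $\mathrm{Upd}(B,A,Z)$ can depend on them only if $A=\{x\}\cup R$, where $x$ is an off-diagonal cell and $\varnothing\neq R\subseteq Y$. It is then determined by whether $R\in\mathcal R_x$. This holds iff no pair whose code at $x$ misses $R$ is an edge. Thus each atomic statement is a constant, a conjunction of at most $v^2$ negated edge variables, or the negation of such a conjunction.

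Following the standard translation~\cite{immerman}, replace each quantifier by an AND or OR gate ranging over the universe. We obtain circuits of constant depth and size $O(v^{16q+2})$ that decide $k$-clique. Since $k/4=16q+3$, this contradicts Theorem~\ref{thm_rossman}.
\end{proof}

\subsection{The Monotone Class}

The transformations in Lemma~\ref{lem_inc} need not be monotone, so the monotone class requires a separate argument. It applies to plain postulates. We use B\"uchi's theorem that every set of finite words definable in monadic second-order logic is recognized by a finite automaton~\cite{buchi}.

\begin{theorem}\label{thm_nomono}
No finite set of plain postulates characterizes the monotone GSCL update operators.
\end{theorem}

\begin{proof}
Let $a,b\geq2$ and $e\geq0$ be such that $n=1+2a+b+e$ is a power of two. Divide $\M$ into a world $w_0$, sets $P=\{p_1,\dots,p_a\}$, $Q=\{q_1,\dots,q_a\}$, and $H=\{h_1,\dots,h_b\}$, and $e$ other worlds. Let $\mathcal Z$ consist of $\varnothing$, all singletons, the pairs $\{p_i,q_j\}$ with $i\neq j$, and the sets $H$, $P\cup H$, $H\cup Q$, and $\M$. This family is closed under intersection. Let $g(A)$ be its least member containing $A$. Then $g$ satisfies (F1)--(F3) and (FM). Define a pointwise operator $\diamond_{a,b,e}$ by $c_w(A)=\{w\}$ for $w\neq w_0$, and
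\[
c_{w_0}(A)=
\begin{cases}
H, & \text{if } g(A)=P\cup H,\\
Q, & \text{if } g(A)=H\cup Q,\\
\{w_0\}, & \text{if } g(A)=\M,\\
g(A), & \text{otherwise}.
\end{cases}
\]
We claim that it is a monotone GSCL operator iff $a\leq b$.

If $a\leq b$, choose a surjection $\sigma:\{1,\dots,b\}\to\{1,\dots,a\}$. Place $w_0$ below all other worlds, and put $q_{\sigma(j)}\prec h_j\prec p_{\sigma(j)}$ and $q_i\prec p_i$, for all $i$ and $j$. This is a strict partial order, and $c_{w_0}(A)=\min(g(A),\preceq)$ for every $A$. The other source worlds use the constant transformation with value $\M$, which is monotone.

Conversely, suppose that $(C,\preceq)$ fits $c_{w_0}$. Singletons again give $C=\M$. By (A2), each $h_j$ is above some $q_{\sigma(j)}$, and each $p_i$ is above some $h_j$. For this $j$ we have $q_{\sigma(j)}\prec p_i$, so (A1) for the pairs in $\mathcal Z$ forces $\sigma(j)=i$. Hence $\sigma$ is surjective, and $a\leq b$.

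Now identify the worlds with the positions of the word $W(a,b,e)=\mathtt{w}(\mathtt{pq})^a\mathtt{h}^b\mathtt{z}^e$. The letters define $w_0$, $P$, $Q$, and $H$, and $i=j$ holds iff $q_j$ immediately follows $p_i$. Therefore membership in $\mathcal Z$, the graph of $g$, and the relation $\mathrm{Upd}$ are defined by monadic second-order formulae that do not depend on $a$, $b$, or $e$. Quantifiers over $2^{\M}$ are quantifiers over sets of positions. By B\"uchi's theorem, a finite plain characterization would yield a deterministic automaton that accepts $W(a,b,e)$ iff $a\leq b$, provided that $a,b\geq2$ and the length is a power of two.

The words $\mathtt{pq}$ and $\mathtt{z}$ act as maps on the finite set of states. So there are $\tau\geq2$ and $\pi\geq1$ such that, for both maps and all $t\geq\tau$, the $t$-th and $(t+\pi)$-th iterates coincide. Choose $e\geq\tau$ such that $1+3\tau+2\pi+e$ is a power of two. The words $W(\tau,\tau,e+2\pi)$ and $W(\tau+\pi,\tau,e)$ both have this length, and they lead to the same state. The first must be accepted and the second rejected, a contradiction.
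\end{proof}

\subsection{Recognizing GSCL Update Operators}

Some infinite schemes, such as those that forbid cycles of revealed preference, are easy to test. We show, conditionally, that no easily tested condition can replace (JD). The \emph{table} of a pointwise operator lists all the sets $c_w(A)$, and has $n^22^n$ bits. The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. By~\cite{ipz}, it implies that 3-SAT with at most $s$ variables and $s$ clauses cannot be decided in time $2^{o(s)}$.

\begin{theorem}\label{thm_eth}
Given the table of a pointwise operator over $n$ worlds, one can decide in time $2^{O(n^2)}$ whether it is a GSCL operator. Under ETH, this cannot be decided in time $2^{o(n^2)}$, and in particular not in time polynomial in the size of the table.
\end{theorem}

\begin{proof}
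For the upper bound, check $(K\diamond2)^S$ and, for each $w$ separately, test all pairs $(C_w,\preceq_w)$ for faithfulness and fit. Proposition~\ref{prop_fit} shows that this is correct.

For the lower bound, take a formula with at most $s$ variables and $s$ clauses, where each clause has one to three literals on distinct variables. We may assume that each variable occurs in at most three clauses. Indeed, replacing the occurrences of a variable by copies linked in a cycle of implications increases the size only linearly~\cite{tovey}. Put $r=\lceil\sqrt s\,\rceil$. We group variables and clauses by colouring, in the spirit of~\cite{cygan}.

Each variable shares a clause with at most six others, so seven colours suffice to give such variables different colours. Split each colour class into as few blocks of at most $r$ variables as possible. Let $X$ be the set of blocks, so that $|X|\leq r+7$, and let $\rho(u)$ be the block of the variable $u$. Say that two distinct clauses \emph{conflict} if they contain variables from a common block. Each clause conflicts with at most $9r$ others. So there is a colouring $\kappa$ of the clauses by a set $Y$ of $9r+1$ colours under which conflicting clauses differ.

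To the occurrence of $u$ in a clause $D$, assign the cell $(\rho(u),\kappa(D))$. Distinct occurrences receive distinct cells. Indeed, two occurrences with the same cell lie in the same clause by the choice of $\kappa$, and then involve the same variable by the choice of $\rho$.

Define an incidence problem $I$ as follows. Whenever $u$ occurs positively in $D$ and negatively in $D'$, put $\{\kappa(D),\kappa(D')\}$ into $\mathcal R_{\rho(u)}$. For each clause $D$, put $\{\rho(u):u\text{ occurs in }D\}$ into $\mathcal S_{\kappa(D)}$. Given a satisfying assignment, the cells of the false literal occurrences form a solution. Conversely, given a solution $E$, consider the occurrences whose cells lie outside $E$. They include one from every clause by (I2), and no complementary pair by (I1). So the formula is satisfiable.

By Lemma~\ref{lem_inc}, the formula is satisfiable iff $\diamond_I$ is a GSCL operator. By \eqref{eq_size}, $n=O(\sqrt s)$, and the table of $\diamond_I$ can be written in time $2^{O(\sqrt s)}$. An algorithm running in time $2^{o(n^2)}$ would thus decide satisfiability in time $2^{o(s)}$.
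\end{proof}

\subsection{Inclusion Hierarchy and Strictness}

\begin{corollary}
As classes of operators over all finite signatures,
\[
\text{SCL}\subsetneq\text{disjunctive GSCL}\subsetneq\text{GSCL}
\qquad\text{and}\qquad
\text{distributive GSCL}\subsetneq\text{monotone GSCL}.
\]
\end{corollary}

\begin{proof}
The inclusions hold because (F4) implies (F4)$^\vee$ and (FD) implies (FM). The operator of Example~\ref{ex_cup} is disjunctive but not SCL. In each of the other two inclusions, the smaller class is characterized by finitely many plain postulates (Theorems~\ref{thm_disj} and~\ref{thm_mono}), while the larger is not (Theorems~\ref{thm_nofinite} and~\ref{thm_nomono}).
\end{proof}

\section{Conclusion}

Over finite signatures and partial preorders, the representation theorem of Aravanis and Koutras extends to all transformations satisfying (F1)--(F3). The extension uses a scheme, and no finite list of first-order postulates can replace it for all signatures at once, whatever operator-independent relations between sets of worlds the list employs. A finite list does exist as soon as credible proxies are closed under disjunction. This condition covers both weak maximality and distributive transformations, such as the forgetting of atoms.

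Several questions remain. Theorem~\ref{thm_nomono} concerns plain postulates only, and we do not know whether finitely many extended postulates characterize the monotone operators. We have also not treated infinite signatures, or the other properties of transformations mentioned in~\cite{ak}, such as disjunctive factoring.

\end{document}
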